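\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\lead}{\operatorname{lead}}

\title{On maximum lateness of coupled tasks whose exact delay\\ is longer than the first task}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kubiak recently gave polynomial time algorithms for the maximum lateness of coupled tasks on a single machine when all first tasks and all exact delays have the same length $p$, and the due dates are \emph{agreeable} or \emph{disagreeable} with the lengths of the second tasks. This paper asks what is left of these results when the delay is $\rho p$ for a fixed rational $\rho$. For every $\rho>1$ both cases, and even the makespan problem, are NP-hard in the strong sense. For every $\rho>3$ and $\varepsilon>0$, no pseudopolynomial algorithm solves either case with additive error $n^{1/2-\varepsilon}Q$ unless P=NP. Here $n$ is the number of jobs and $Q$ is the length of the longest job, delay included. The exponent $1/2$ is best possible: for every fixed $\rho$, a pseudopolynomial algorithm solves both cases with additive error $O(Q\sqrt n\log^2 n)$.
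\end{abstract}

\section{Introduction}

Coupled tasks and their applications are surveyed by Khatami et al.\ \cite{KSC20} and by Chen and Zhang \cite{CZ21}. We use the notation of Kubiak \cite{K26}. A job $(a_j,l_j,b_j)$ has a first task of length $a_j$, then an exact delay $l_j$, and then a second task of length $b_j$. Its lateness is $L_j=C_j-d_j$, where $C_j$ is its completion time and $d_j$ its due date.

Orman and Potts \cite{OP97} proved that $1|(p,p,b_j)|C_{\max}$ is polynomial, and that $1|(a,l,b_j)|C_{\max}$ is NP-hard in the strong sense when $a$ and $l$ are independent parts of the input. Kubiak \cite{K26} took the first of these results over to $1|(p,p,b_j)|L_{\max}$ in three cases:
\begin{itemize}
\item the \emph{agreeable} case, in which $d_i\geq d_j$ implies $b_i\geq b_j$;
\item the \emph{disagreeable} case, in which $d_i\geq d_j$ implies $b_i\leq b_j$;
\item the case in which one is told which jobs end a block of interlaced jobs.
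\end{itemize}
All three algorithms assume that the delay equals the first task. One may hope that they extend to slightly longer delays, or to any delay that holds a bounded number of first tasks, perhaps at the price of a small error. The approximation results that we know of do not answer this. Ageev and Kononov \cite{AK07} and Ageev and Ivanov \cite{AI16} give constant-factor algorithms and lower bounds for the makespan, and Fischer and Gy\"orgyi \cite{FG22} give constant-factor algorithms for the total completion time. Those lower bounds use job-dependent first tasks and do not fix the ratio of the delay to the first task. We are not aware of published approximation results for the maximum lateness.

We fix a rational $\rho>0$ and study $1|(p,\rho p,b_j)|L_{\max}$. The numbers $p$, $l=\rho p$ and $b_1,\dots,b_n$ are positive integers, and the due dates are integers. If job $j$ starts at $S_j\geq0$, its first task $O_{j1}$ occupies $[S_j,S_j+p)$ and its second task $O_{j2}$ occupies $[S_j+p+l,C_j)$, where $C_j=S_j+p+l+b_j$. No two tasks may overlap. Equivalently, any two jobs with $S_i\leq S_j$ satisfy
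\begin{equation}\label{feas}
\max\{p,b_i\}\leq S_j-S_i\leq l \qquad\text{or}\qquad S_j-S_i\geq p+l+b_i .
\end{equation}
Under the first alternative $O_{j1}$ lies in the delay of $i$ and $O_{i2}$ lies in the delay of $j$. Under the second, $i$ completes before $j$ starts. Jobs thus complete in the order in which they start. Rounding all start times down preserves (\ref{feas}), so we take them to be integers. We write $L^*$ for the optimal maximum lateness and $Q=p+l+\max_j b_j$. An algorithm has \emph{error} $\Delta$ if it returns a schedule with $L_{\max}\leq L^*+\Delta$. Since $L^*$ may be zero or negative, we measure the error additively.

For $\rho<1$ no jobs can be interlaced, and the earliest due date (EDD) order is optimal. For $\rho=1$ we have the problem of \cite{K26}. Section \ref{S:exact} shows that this is the last tractable ratio, unless P=NP: for \emph{every} fixed $\rho>1$, the makespan problem and all three cases above are NP-hard in the strong sense (Theorem \ref{T1}). Section \ref{S:lower} shows that for every fixed $\rho>3$ and $\varepsilon>0$, no pseudopolynomial algorithm has error $n^{1/2-\varepsilon}Q$ in the agreeable or the disagreeable case, unless P=NP (Theorem \ref{T2}). Thus, although the problem is one of packing tasks into delays of equal length, it behaves quite unlike bin packing, where a logarithmic additive error can be achieved \cite{HR17}. Finally, Section \ref{S:upper} gives, for every fixed $\rho$, a pseudopolynomial algorithm with error $O(Q\sqrt n\log^2n)$ for both cases (Theorem \ref{T3}). For $\rho>3$ the best error of a pseudopolynomial algorithm in these two cases therefore has exponent exactly $1/2$, unless P=NP.

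\section{Delays longer than the first task}\label{S:exact}

Let $\rho>1$. We reduce from Numerical Matching with Target Sums (NMTS), which is NP-complete in the strong sense \cite{GJ79}. Given positive integers $x_i,y_i,t_i$ for $i=1,\dots,q$, it asks for permutations $\pi,\pi'$ such that $x_{\pi(i)}+y_{\pi'(i)}=t_i$ for all $i$. Our instances resemble two parallel machines with a common server. The use of NMTS together with a tight two-machine load bound comes from that setting, see Hall et al.\ \cite{HPS00} and Hasani and Werner \cite{HW26}.

\subsection{The instance}

If $\rho\leq2$, let $\beta=(\rho-1)/6$. If $\rho>2$, fix a rational $\beta$ with $\max\{\rho-2,\rho/2\}<\beta<\rho-1$. In either case $\beta>0$ and $\rho-2<\beta<\rho-1$. Let $A$ be three times the largest number of the NMTS instance. Choose $p=O(A)$ so that $l$ and $b_0=\beta p$ are integers, $p\geq48A$, and $l-p-b_0\geq9A$. There are $6q$ jobs:
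\begin{itemize}
\item $4q$ \emph{short} jobs with $b_j=b_0+v_j$, where the \emph{values} $v_j$ are $A+x_i$ and $3A+y_i$ for $i=1,\dots,q$, and $2q$ zeros;
\item $q$ \emph{medium} jobs with second tasks $p+b_0+4A+t_i$ for $i=1,\dots,q$;
\item $q$ \emph{long} jobs with $b_j=l+1$.
\end{itemize}
All values are less than $4A$. For $\rho=2$ the short jobs have $b_j<p/4$. The medium jobs satisfy
\begin{equation}\label{med}
l-p<p+b_0+4A<b_j<l-4A .
\end{equation}
Define the target makespan $C^\circ$ by
\begin{equation}\label{target}
2C^\circ=\sum_j(p+l+b_j)+q(p+b_0+l+1).
\end{equation}

\subsection{Blocks and their waste}

A \emph{block} is a maximal run of consecutive jobs in which each job starts at most $l$ after its predecessor. By (\ref{feas}), different blocks occupy disjoint time intervals. Number the jobs of a block $1,\dots,k$ and let $s_i=S_{i+1}-S_i$. The block is a \emph{chain} if
\begin{equation}\label{chain}
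\max\{p,b_i\}\leq s_i\leq l\quad(i\leq k-1),\qquad s_i+s_{i+1}\geq p+l+b_i\quad(i\leq k-2).
\end{equation}
Any numbers $s_i$ that satisfy (\ref{chain}) define a feasible block. In a chain we have $p+b_i\leq s_i\leq l$ for $i\leq k-2$, so all jobs but the last two are short. A long job is last in any block that contains it.

\begin{lemma}\label{L:blocks}
A block that is not a chain occurs only for $\rho=2$. It has $k=3$ and $s_1=s_2=p$, and its first two jobs are short.
\end{lemma}

\begin{proof}
By (\ref{feas}), such a block has $s_i+s_{i+1}\leq l$ for some $i$. This is impossible for $\rho<2$, where each $s_i\geq p>l/2$, and for $\rho>2$, where each $s_i\geq b_0>l/2$. For $\rho=2$ it gives $s_i=s_{i+1}=p$. Hence $b_i,b_{i+1}\leq p$, and both jobs are short.

For $\rho=2$ no two start times differ by a number in $(2p,3p]$. If the block had a job $i-1$, then $S_{i+1}-S_{i-1}\in[2p,3p]$ would equal $2p$, and so $S_{i+2}-S_{i-1}=3p$, a contradiction. In the same way a job $i+3$ would give $S_{i+3}-S_i=3p$.
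\end{proof}

The \emph{waste} of a block is
\begin{equation*}
w=2(C_k-S_1)-\sum_{i=1}^k(p+l+b_i).
\end{equation*}
We \emph{charge} $l+1+p/2$ to each long job, $b_0+p/2$ to each medium job, and nothing to a short job.

\begin{lemma}\label{L:waste}
The waste of a block is at least the total charge of its jobs. Equality holds if and only if the block is a chain with $k\geq3$, job $k-1$ is medium, job $k$ is long, and
\begin{equation}\label{equal}
b_1=b_0,\quad s_1=p+b_0,\quad s_i+s_{i+1}=p+l+b_i\ \ (i\leq k-2),\quad s_{k-1}=b_{k-1}.
\end{equation}
\end{lemma}

\begin{proof}
A single job has $w=p+l+b_1$. The block of Lemma \ref{L:blocks} has $w=p+b_3-b_1-b_2>p/2+b_3$. A chain with $k\geq2$ has
\begin{equation}\label{waste}
w=s_1+\sum_{i=1}^{k-2}(s_i+s_{i+1}-p-l-b_i)+(s_{k-1}-b_{k-1})+b_k\geq s_1+b_k .
\end{equation}
Thus $w>p/2+b_k$ for every block. Since $b_k\geq b_0$ and a long job is last, the waste exceeds the charge whenever at most one job of the block is not short.

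Otherwise the block is a chain, job $k-1$ is medium, job $k$ is medium or long, and the other jobs are short. We have $s_1\geq b_1>p+b_0$ if $k=2$, and $s_1\geq p+b_1\geq p+b_0$ if $k\geq3$. Hence $w\geq p+b_0+b_k$. If job $k$ is medium, this exceeds the charge $p+2b_0$. If job $k$ is long, then $p+b_0+b_k$ is the charge, and (\ref{waste}) gives the conditions for equality.
\end{proof}

\subsection{The threshold}

\begin{lemma}\label{L:nmts}
There is a schedule with $C_{\max}\leq C^\circ$ if and only if the NMTS instance has a solution. In every such schedule the jobs that end blocks are exactly the long jobs.
\end{lemma}

\begin{proof}
The last term of (\ref{target}) is the total charge. So if $C_{\max}\leq C^\circ$, then every block attains equality in Lemma \ref{L:waste}. In particular there are $q$ blocks, each ending with a medium and a long job. Conditions (\ref{equal}) give
\begin{equation}\label{steps}
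s_1=p+b_0,\quad s_2=l,\quad s_3=p+b_0+v_2,\quad s_4=l-v_2+v_3,\quad s_5=p+b_0+v_2-v_3+v_4,
\end{equation}
as long as the index is at most $k-1$. By (\ref{med}), none of $s_2,s_3,s_4$ is the length of a medium second task. Since $s_{k-1}=b_{k-1}$, every block has $k\geq6$, and so exactly six of the $6q$ jobs. Therefore $v_2-v_3+v_4=4A+t$, where $t$ is the target of the medium job of the block.

Write each value as $c_iA$ plus a remainder, with $c_i\in\{0,1,3\}$. The remainders and $t$ lie in $[0,A/3]$, so $c_2+c_4=4+c_3$. This forces $c_3=0$ and $\{c_2,c_4\}=\{1,3\}$. Each block thus contains an $x$ and a $y$ with $x+y=t$, which solves NMTS.

Conversely, for each triple $x+y=t$ of a solution take the short jobs of values $0$, $A+x$, $0$, $3A+y$, the medium job of $t$, and a long job, in this order. The numbers (\ref{steps}) satisfy (\ref{equal}) and are at most $l$, so they satisfy (\ref{chain}). The $q$ chains placed end to end have makespan $C^\circ$.
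\end{proof}

\begin{theorem}\label{T1}
For every fixed rational $\rho>1$, the problem $1|(p,\rho p,b_j)|C_{\max}$ and the agreeable and disagreeable cases of $1|(p,\rho p,b_j)|L_{\max}$ are NP-hard in the strong sense. They remain so if the set of jobs that end blocks is prescribed.
\end{theorem}

\begin{proof}
Lemma \ref{L:nmts} gives the claims about the makespan. Let $D=l+2$. Set $d_j=b_j$ for an agreeable instance, or $d_j=D-b_j$ for a disagreeable one. Then multiply $p$, $l$ and all $b_j$ by $D$, and keep the due dates. Since $0<d_j<D$, every schedule has $C_{\max}-D<L_{\max}<C_{\max}$. The optimal makespan is $D$ times the original one, which is an integer. Hence $L^*\leq D\lfloor C^\circ\rfloor$ if and only if NMTS has a solution. In that case the bound is met by a schedule whose blocks end with the long jobs.
\end{proof}

\section{Delays longer than three first tasks}\label{S:lower}

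Let $\rho>3$. We construct instances in which a schedule with small lateness has little idle time, and almost every delay holds three first and three second tasks. Such a schedule repeats one triple of lengths until it pays, out of a fixed budget, for a change to another triple. The due dates force it to pay for a vertex cover of a given graph, over and over again. In this section the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\rho$.

\subsection{The instance}

Fix rationals $0<\alpha_1<\alpha_2<\alpha_3$ with sum $\rho-3$ such that, for nonnegative integers $n_0,\dots,n_3$,
\begin{equation}\label{generic}
n_0+n_1\alpha_1+n_2\alpha_2+n_3\alpha_3=\rho\quad\text{implies}\quad n_1=n_2=n_3 .
\end{equation}
They exist: if all $\alpha_c>(\rho-3)/4$, then only finitely many tuples matter, and each offending tuple excludes at most a line of the plane $\alpha_1+\alpha_2+\alpha_3=\rho-3$. Fix $0<\gamma<1$ such that $2\gamma$ is less than $\alpha_1$, $\alpha_2-\alpha_1$, $\alpha_3-\alpha_2$, and every nonzero number of the form $|n_0+n_1\alpha_1+n_2\alpha_2+n_3\alpha_3-\rho|$.

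We reduce from 3-colorability \cite{GJ79} of a graph $G$ with $q$ vertices, through a well-known product. The graph $\Gamma$ has vertices $(v,c)$ for $v\in V(G)$ and $c\in\mathbb Z_3$. Its edges join $(v,c)$ to $(v,c')$ for $c\neq c'$, and $(v,c)$ to $(v',c)$ for $vv'\in E(G)$. The independent sets of size $q$ in $\Gamma$ are the 3-colorings of $G$. If $G$ is 3-colorable, the three cyclic shifts of a coloring partition the vertices of $\Gamma$ into independent sets $I_0,I_1,I_2$ of size $q$. If it is not, every vertex cover of $\Gamma$ has at least $2q+1$ vertices.

Name the vertices of $\Gamma$ by the even numbers $2,4,\dots,6q$, and add isolated vertices $1,3,\dots,\nu$, where $\nu=6q+1$. Name the edges $1,\dots,m$; we have $m\geq3q$. An \emph{incidence} is a pair $(i,f)$, where $i$ is a vertex and $f$ is either $0$ or an edge at $i$. For a constant integer $\kappa\geq2$, to be chosen later, let
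\begin{equation*}
B=\nu+m+1,\quad N=3B^\kappa,\quad F=(N+1)B^2,\quad H=B^2F,\quad \mu=B^3H,\quad M=2B\mu .
\end{equation*}
By adding isolated vertices to $G$ we may assume that $B$ exceeds any given constant.

The jobs fall into three classes $X,Y,Z$. In the agreeable case their \emph{base lengths} are $\alpha_1p,\alpha_2p,\alpha_3p$ and we put $\eta=1$. In the disagreeable case they are $\alpha_3p,\alpha_2p,\alpha_1p$ and we put $\eta=-1$. The length $b_j$ is the base length of the class plus an \emph{offset} $e_j$, given in the following table. There $r=1,\dots,N$ is a \emph{round}, $i$ is a vertex, and $f\geq1$ is an edge. The jobs $z(i,f)$ exist only when $i$ is an end of $f$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|l|l|l}
class & job & offset & number of copies\\ \hline
$X$ & $x(r,i)$ & $\eta(rB^2+i)$ & $M$\\ \hline
$Y$ & $y(r,0)$ & $-\eta rB^2$ & $\nu M-2m\mu$\\
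 & $y(r,f)$ & $-\eta(rB^2+fB)-H$ & $2\mu$\\ \hline
$Z$ & $z(i,0)$ & $-\eta i$ & $N(M-\mu\deg i)-4N$\\
 & $z(i,f)$ & $\eta(fB-i)+H$ & $N\mu-8N/3$\\
 & low connector & $-2F$ & $4N(\nu+2q)$\\
 & high connector & $-2F+H$ & $4N(4m/3-2q)$
\end{tabular}
\end{center}
Each class has $N\nu M$ jobs, so $n=3N\nu M=O(N^2B^9)$. Choose $p=O(nH)$ with $p\geq2nH/\gamma$ so that $l$ and the base lengths are integers. Since $|e_j|\leq2H$, we have
\begin{equation}\label{small}
\sum_j|e_j|\leq\gamma p .
\end{equation}
In particular $0<b_j<l-3p$ and $Q\leq2l$, and the classes are ordered by length as their base lengths are.

The jobs $x(r,i)$ make up \emph{phase} $\tau=(r-1)\nu+i$, also called phase $(r,i)$, and have due date $\tau Ml$. A job $j$ of class $Y$ or $Z$ has due date $nl/3+l+\eta b_j$, which lies strictly between $nl/3$ and $nl/3+2l$. The due date is then a strictly increasing function of $\eta b_j$. Thus the instance is agreeable for $\eta=1$ and disagreeable for $\eta=-1$.

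\begin{lemma}\label{L:offsets}
Three jobs of different classes have offsets summing to zero if and only if they are $x(r,i)$, $y(r,f)$, $z(i,f)$ for a round $r$ and an incidence $(i,f)$. Moreover
\begin{equation}\label{total}
\sum_je_j\geq-8qNH-18BNF .
\end{equation}
\end{lemma}

\begin{proof}
Call an offset without its term $\pm H$ the \emph{fine part}. Except for the connectors, fine parts are less than $F$ in absolute value. Since $H>4F$, three offsets of different classes can sum to zero only if their fine parts do. With a connector that sum is negative. For $x(r,i)$, $y(r',f)$, $z(i',f')$ it equals $\eta((r-r')B^2+(f'-f)B+(i-i'))$, which vanishes exactly when $i=i'$, $f=f'$ and $r=r'$. In that case the terms $\pm H$ cancel as well.

Suppose there were no connectors, $N\mu$ copies of each $z(i,f)$ with $f\geq1$, and $N(M-\mu\deg i)$ copies of each $z(i,0)$. Then all jobs would split into triples of sum zero. The actual instance arises by turning $16mN/3+4\nu N\leq6BN$ of these $Z$-jobs into connectors. Each of their fine parts drops by less than $3F$, and the number of terms $+H$ drops by $8qN$.
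\end{proof}

\subsection{From colorings to schedules}

\begin{lemma}\label{L:yes}
If $G$ is 3-colorable, then $L^*\leq2l$.
\end{lemma}

\begin{proof}
\emph{Segments.} In round $r$ we use the vertex cover $V_r$ formed by the $2q$ even vertices outside $I_{r\bmod3}$. We divide each phase $(r,i)$ into \emph{segments}. If $i\in V_r$, the phase begins with one segment $(r,i,f)$ for each edge $f$ at $i$. The size of this segment is $\mu$ if both ends of $f$ are in $V_r$, and $2\mu$ otherwise. Every phase ends with a segment $(r,i,0)$ that brings its total size to $M$. All sizes are at least $\mu$. List the segments phase by phase, and regard the list as cyclic.

A segment $(r,i,f)$ of size $s$ receives $s$ jobs $x(r,i)$, $s$ jobs $y(r,f)$, $s-4$ jobs $z(i,f)$, and four connectors. The connectors are high if this segment and the next both have $f\geq1$, and low otherwise.

This uses exactly the jobs of the instance. The claim is clear for $X$ and $Y$. In any three consecutive rounds, an incidence $(i,f)$ with $f\geq1$ has one segment of size $\mu$ and one of size $2\mu$. This gives the stated numbers of jobs $z(i,f)$ and $z(i,0)$. It also shows that $4mN/3$ segments have $f\geq1$. Of these, $2qN$ are followed by a segment with $f=0$, and there are $\nu N$ segments with $f=0$. This gives the numbers of connectors.

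\emph{The sequence.} Arrange the jobs in a cyclic sequence $X_1Y_1Z_1X_2Y_2Z_2\cdots$, with $X_t,Y_t,Z_t$ in positions $3t-2,3t-1,3t$. Suppose that the segments before a given one have total size $t'$, and that its own size is $t-t'$. Its jobs are placed at
\begin{equation*}
X_{t'+1},\dots,X_t,\qquad Y_{t'+2},\dots,Y_{t+1},\qquad Z_{t'+3},\dots,Z_{t-2},
\end{equation*}
and its connectors at $Z_{t-1},\dots,Z_{t+2}$. Let $x,y,c$ be the offsets of its $X$-jobs, $Y$-jobs and connectors, and let $x',y'$ be the corresponding offsets of the next segment. Put
\begin{equation*}
u_{3t-2}=-(x+y+c),\qquad u_{3t+2}=-(x'+y+c),\qquad u_{3t+6}=-(x'+y'+c).
\end{equation*}
These numbers are positive by the choice of the connectors. Let $u_j=0$ for all remaining positions. With the jobs numbered by position, we claim that
\begin{equation}\label{window}
e_j+e_{j+1}+e_{j+2}+u_j+u_{j+1}+u_{j+2}+u_{j+3}=0\qquad\text{for all }j.
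\end{equation}
The triple $j,j+1,j+2$ contains a connector of the segment exactly when $3t-5\leq j\leq3t+6$. Its offsets sum to $x+y+c$ for the first four of these $j$, to $x'+y+c$ for the next four, and to $x'+y'+c$ for the last four. So (\ref{window}) holds for them. For $3t'+7\leq j\leq3t-6$ the triple consists of $x(r,i),y(r,f),z(i,f)$, and the four numbers $u$ are zero.

\emph{The schedule.} Repeat the sequence periodically in both directions. For each $j$ in turn let the machine process $O_{j+3,1}$, stay idle for $u_j$, and process $O_{j2}$. By (\ref{window}) the time between $O_{j+3,1}$ and $O_{j+3,2}$ is
\begin{equation*}
3p+b_j+b_{j+1}+b_{j+2}+u_j+u_{j+1}+u_{j+2}+u_{j+3}=l ,
\end{equation*}
so all delays are exact. Keep the jobs $1,\dots,n$ and let $S_1=0$. Since $S_{j+3}-S_j=l-u_j\leq l$, the job $X_t$ starts by $(t-1)l$, and $Y_t$ and $Z_t$ start by $tl$. A job $X_t$ of phase $\tau$ has $t\leq\tau M$. Thus every job starts by its due date, and $L_{\max}\leq Q\leq2l$.
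\end{proof}

\subsection{Schedules with small lateness}

Let $K=N/B^2$. In this subsection and the next we fix a schedule with $L_{\max}\leq Kl$ and number the jobs in the order in which they start. Position $j$ is \emph{regular} if jobs $j,j+1,j+2$ belong to three different classes, and the tasks in the delay of job $j+3$ are exactly
\begin{equation*}
O_{j2},\ O_{j+4,1},\ O_{j+1,2},\ O_{j+5,1},\ O_{j+2,2},\ O_{j+6,1},
\end{equation*}
in this order.

\begin{lemma}\label{L:regular}
The total idle time is $O(Kp)$, and all but $O(K)$ positions are regular.
\end{lemma}

\begin{proof}
The makespan is at most $nl/3+(K+2)l$, and by (\ref{small}) the tasks have total length at least $nl/3-\gamma p$. This proves the first claim. Call a job \emph{tight} if its delay contains less than $\gamma p$ of idle time. A point in time lies in at most $\rho+1$ delays, so all but $O(K)$ jobs are tight. By (\ref{generic}), (\ref{small}) and the choice of $\gamma$, the delay of a tight job contains the same number $t$ of second tasks from each class, and $n_0$ first tasks, where
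\begin{equation}\label{tight}
n_0+t(\rho-3)=\rho .
\end{equation}

Let $h_k$ be the number of second tasks in the delay of job $k$. They belong to the jobs $k-h_k,\dots,k-1$, which are the earlier jobs that start at most $l$ before $k$. We have $h_1=0$, $h_k\leq\rho$ and $h_{k+1}\leq h_k+1$. For a tight job $h_k$ is divisible by $3$, so $h$ can increase only next to a job that is not tight. Hence $h$ increases $O(K)$ times, each time by one, and so it also decreases $O(K)$ times.

Consequently all but $O(K)$ jobs $k$ are tight and satisfy $h_k=h_{k+1}=\dots=h_{k+h_k+1}$, with all these jobs present. For such a job the first tasks in its delay are those of $k+1,\dots,k+h_k$. Thus $n_0=h_k=3t$, and (\ref{tight}) gives $t=1$. The equality $h_{k'}=3$ places $O_{k'1}$ between $O_{k'-4,2}$ and $O_{k'-3,2}$. Applied to $k'=k+1,k+2,k+3$, it shows that position $k-3$ is regular.
\end{proof}

Let $u_j$ and $v_j$ be the idle times immediately before and immediately after $O_{j2}$. Let $\sigma_j=-(e_j+e_{j+1}+e_{j+2})$, with indices modulo $n$. For a regular $j$ this is the idle time in the delay of job $j+3$, that is,
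\begin{equation}\label{sigma}
\sigma_j=u_j+u_{j+1}+u_{j+2}+u_{j+3}+v_j+v_{j+1}+v_{j+2}\geq0 .
\end{equation}
All $\sigma_j$ together sum to $-3\sum_je_j$, and $|\sigma_j|\leq6H$. By (\ref{total}) and Lemma \ref{L:regular} we obtain the budget
\begin{equation}\label{budget}
\sum_{j\text{ regular}}\sigma_j\leq24qNH+54BNF+O(KH)=\bigl(24q+O(1/B)\bigr)NH .
\end{equation}

A regular position with $\sigma_j=0$ is \emph{exact}. By Lemma \ref{L:offsets} the jobs $j,j+1,j+2$ are then $x(r,i),y(r,f),z(i,f)$ in some order, and we call $(r,i,f)$ the \emph{type} of the position. The position is \emph{low} if $f=0$ and \emph{high} otherwise. The $\sigma_j$ are integers, so by (\ref{budget}) and Lemma \ref{L:regular} only $O(BNH)$ positions are not exact.

The next lemma gives the price of going from low to high and back.

\begin{lemma}\label{L:price}
Let $j_0<j_1<j_2$ be exact positions, with $j_0$ and $j_2$ low and $j_1$ high. If all positions between $j_0$ and $j_2$ are regular, then $\sum_{j_0<j<j_2}\sigma_j\geq12(H-4F)$.
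\end{lemma}

\begin{proof}
Let $w_j=e_j+v_j$. For $j_0\leq j<j_2$ the jobs $j$ and $j+3$ are in the same class. Subtracting the equations (\ref{sigma}) for $j$ and $j+1$ gives
\begin{equation}\label{diff}
w_{j+3}-w_j=u_j-u_{j+4}.
\end{equation}
At an exact position all seven terms of (\ref{sigma}) vanish, so $w$ and $e$ agree on its three jobs. For $c\in\mathbb Z_3$ let $U_c$ be the sum of the $u_k$ with $k\equiv c\pmod 3$ and $j_0\leq k\leq j_2+3$. Only the indices $j_0+4\leq k\leq j_2-1$ contribute.

Sum (\ref{diff}) over $j_0\leq j<j_2$ with $j\equiv c$. The right side is $U_c-U_{c+1}$. The left side is the difference of the offsets of two jobs of one class, taken from the two low triples. Hence $|U_c-U_{c+1}|<2F$ for every $c$. Now let $c$ be the residue of the $Z$-jobs, and sum over $j_0\leq j<j_1$ with $j\equiv c$. The left side exceeds $H-2F$, and the right side is at most $U_c$. Therefore each of $U_0,U_1,U_2$ exceeds $H-4F$.

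Finally, each contributing $u_k$ appears in $\sigma_{k-3},\dots,\sigma_k$, and these four indices lie strictly between $j_0$ and $j_2$. So the sum in the lemma is at least $4(U_0+U_1+U_2)$.
\end{proof}

The due dates keep the phases in order. The \emph{zone} of phase $\tau$ consists of the positions $3(\tau-1)M+1,\dots,3\tau M$.

\begin{lemma}\label{L:zones}
All but $O(K)$ jobs of each phase lie in its zone.
\end{lemma}

\begin{proof}
For a regular $j$ we have $S_{j+3}-S_j=l-u_j$. Thus $S_j\geq jl/3-O(Kp)$ for all $j$, by Lemma \ref{L:regular}. A job of phase at most $\tau$ starts before $\tau Ml+Kl$, so its position is at most $3\tau M+O(K)$. Hence only $O(K)$ such jobs come after zone $\tau$.

The positions before zone $\tau$ hold at most $(\tau-1)M+O(K)$ jobs of class $X$, because a triple that starts at a regular position holds exactly one. At least $(\tau-1)M-O(K)$ of them belong to earlier phases. Hence only $O(K)$ belong to phase $\tau$.
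\end{proof}

\subsection{From schedules to colorings}

\begin{lemma}\label{L:no}
If there is a schedule with $L_{\max}\leq Kl$, then $G$ is 3-colorable.
\end{lemma}

\begin{proof}
Call round $r$ \emph{good} if all positions in its $\nu$ zones are regular, and fewer than $\mu$ of the jobs $x(r,\cdot)$ and $y(r,\cdot)$ are in positions that are not exact. The number of rounds that are not good is $O(K)+O(BNH/\mu)=O(N/B^2)$. Let $r$ be good. Note that $\mu/K\geq B$ exceeds any constant that we need.

For an odd $i$, at least $M-\mu-O(K)>0$ jobs $x(r,i)$ are in exact positions of their own zone. These positions are low, since $i$ is an isolated vertex. Fix one of them in each odd zone.

Let $f$ be an edge. More than $\mu$ jobs $y(r,f)$ are in exact positions. Each such position $j$ has type $(r,i,f)$ for an end $i$ of $f$. If $j$ is outside the zone of phase $(r,i)$, then either the $X$-job among $j,j+1,j+2$ is outside its zone, or $j$ is one of the two positions just before that zone. By Lemma \ref{L:zones} this accounts for $O(K)$ positions. So for some end $i$ of $f$, the zone of phase $(r,i)$ contains a high position. The even vertices whose zones in round $r$ contain high positions therefore form a vertex cover of $\Gamma$.

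Suppose that $G$ is not 3-colorable. Then this cover has at least $2q+1$ vertices. For each of them apply Lemma \ref{L:price} to a high position in its zone and to the low positions fixed in the two neighboring zones. The ranges of summation are disjoint, within a round and between rounds. Hence
\begin{equation*}
\sum_{j\text{ regular}}\sigma_j\geq\bigl(1-O(B^{-2})\bigr)N\cdot(2q+1)\cdot12(H-4F)\geq\bigl(24q+12-O(1/B)\bigr)NH .
\end{equation*}
For large $B$ this contradicts (\ref{budget}).
\end{proof}

\begin{theorem}\label{T2}
Fix a rational $\rho>3$ and $\varepsilon>0$. Unless P=NP, no pseudopolynomial algorithm has error $n^{1/2-\varepsilon}Q$ for the agreeable case of $1|(p,\rho p,b_j)|L_{\max}$, even if every second task is shorter than the delay. The same holds for the disagreeable case.
\end{theorem}

\begin{proof}
Assume $\varepsilon<1/2$ and take $\kappa\geq4/\varepsilon$. The number of jobs and all numbers in the instance are polynomial in the size of $G$. From $n\geq N^2\geq B^{2\kappa}$ we get $B^8\leq n^\varepsilon$. From $n=O(N^2B^9)$ we then get
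\begin{equation*}
K=\Omega(\sqrt n/B^7)=\Omega(Bn^{1/2-\varepsilon}).
\end{equation*}
Since $Q\leq2l$, we have $2l+n^{1/2-\varepsilon}Q\leq Kl$ for large $B$. By Lemmas \ref{L:yes} and \ref{L:no}, the algorithm would return a schedule with $L_{\max}\leq Kl$ exactly when $G$ is 3-colorable.
\end{proof}

\section{An algorithm for agreeable and disagreeable instances}\label{S:upper}

Now let $\rho$ be any fixed ratio, and let $n\geq2$. Number the jobs in EDD order, so that $b_1\leq\dots\leq b_n$ in the agreeable case and $b_1\geq\dots\geq b_n$ in the disagreeable case. We round a linear program over short schedules, and then move jobs into places reserved for longer ones. This plan is that of Karmarkar and Karp \cite{KK82} for bin packing, and rounding such a program by discrepancy follows Eisenbrand et al.\ \cite{EPR13}. The additional difficulty lies in the agreeable case, where a longer job is due later and its place may come too late.

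\subsection{The linear program}

Let $g=\lceil\log_2n\rceil+1$, and let $\Lambda$ be the largest power of two not exceeding $\max\{1,\sqrt n/g^2\}$. A \emph{pattern} $P$ is a feasible schedule of between $1$ and $\Lambda$ copies of jobs, repetitions allowed, that starts at $0$ and has makespan $|P|\leq\Lambda Q$. We call the copies \emph{slots}. A copy of job $j$ has \emph{label} $j$, and $P$ has $n_j(P)$ slots with this label. Sort the slots of a pattern by label, breaking ties arbitrarily. The \emph{rank} of a slot is its place in this order, and $\lead(P)$ is the smallest label in $P$. A pattern stays feasible if a slot with label $j$ is left empty or is filled by a job $i$ with $b_i\leq b_j$.

Consider the program of minimizing $L$ subject to $x\geq0$ and
\begin{equation}\label{LP}
\sum_Pn_j(P)\,x_P=1,\qquad\sum_{P:\,\lead(P)\leq j}|P|\,x_P\leq d_j+L\qquad(j=1,\dots,n).
\end{equation}

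\begin{lemma}\label{L:LP}
The optimal value of (\ref{LP}) satisfies $L\leq L^*+(n/\Lambda+\Lambda)Q$. An optimal solution can be found in time polynomial in $Q$ and the input length.
\end{lemma}

\begin{proof}
Take an optimal schedule in which each job starts no later than its predecessor completes. Cut it into groups of $\Lambda$ consecutive jobs, the last group possibly smaller. Each group, shifted to start at $0$, is a pattern, and we give it $x_P=1$. A group ends at most $Q$ after the next one starts. All groups with $\lead(P)\leq j$ start before $d_j+L^*$. Their makespans therefore sum to at most $d_j+L^*+(n/\Lambda)Q+\Lambda Q$.

Let $R=\lceil\rho\rceil+1$. Suppose slots are appended in order of their start times, and consecutive slots satisfy (\ref{feas}). A slot more than $R$ places after a slot with label $i$ starts at least $b_i+Rp\geq p+l+b_i$ later. Thus a new slot need only be tested against the last $R$ slots. For each $k$, the patterns with all labels at least $k$ are therefore the source--sink paths of an acyclic graph. A node records the number of slots so far, and the labels and start times of the last $R$ of them. There are $(nQ)^{O(R)}$ nodes.

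Both $n_j(P)$ and $|P|$ are sums of weights along the path, the latter carried by the arc into the sink. Write (\ref{LP}) in terms of flows in these $n$ graphs, counting the makespans of graph $k$ in all inequalities with $j\geq k$. The optimal value is unchanged, since each pattern is available in graph $\lead(P)$, and using it in an earlier graph only tightens the constraints. We solve this program and decompose the flows into paths.
\end{proof}

\subsection{Rounding}

Let $(x,L)$ be the solution from Lemma \ref{L:LP}, and let $E=4g^3$.

\begin{lemma}\label{L:round}
Within the same time bound we can find a multiset $\mathcal P$ of patterns such that, for every interval $I\subseteq\{1,\dots,n\}$, every power of two $h\leq\Lambda$, and every job $j$:
\begin{itemize}
\item[(a)] at most $|I|+Eh$ slots of $\mathcal P$ have label in $I$ and rank at most $h$;
\item[(b)] at least $|I|-E\Lambda$ slots of $\mathcal P$ have label in $I$;
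\item[(c)] the patterns of $\mathcal P$ with $\lead(P)\leq j$ have total makespan at most $d_j+L+E\Lambda Q$.
\end{itemize}
\end{lemma}

\begin{proof}
Form a matrix with one column for each pattern with $x_P>0$. For each dyadic interval $J$ and each $h$ there is a row whose entry is $1/h$ times the number of slots of $P$ with label in $J$ and rank at most $h$. For each $J$ there is one more row, whose entry is $|P|/(\Lambda Q)$ if $\lead(P)\in J$ and $0$ otherwise. A label lies in $g$ dyadic intervals, and $h$ takes at most $g$ values. So each column sums to at most $g^2+g\leq2g^2$.

We round $x$ by the method of Beck and Fiala \cite{BF81}. Call a row active if its entries in the columns of the fractional variables sum to more than $2g^2$. There are fewer active rows than fractional variables. We can thus move the fractional variables, keeping the values of the active rows fixed, until one of them becomes an integer. Repeat until none is fractional. Every variable stays between its original floor and ceiling, so the value of a row changes by at most $2g^2$ after it ceases to be active.

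The rounded vector gives the multiplicities of $\mathcal P$. Every interval is a disjoint union of at most $2g$ dyadic ones, and $2g\cdot2g^2=E$. Now (a), (b) and (c) follow from (\ref{LP}), where for (b) we take $h=\Lambda$.
\end{proof}

In both cases the algorithm puts most jobs into slots of $\mathcal P$. The remaining jobs are processed first, one after another without interlacing, and the patterns follow end to end. It remains to choose the assignment and the order of the patterns. Note that $d_j+L\geq0$ by (\ref{LP}).

\subsection{Disagreeable case}

\begin{lemma}\label{L:dis}
In the disagreeable case $\mathcal P$ yields a schedule with $L_{\max}\leq L+2E\Lambda Q$.
\end{lemma}

\begin{proof}
Sort all slots by label, and give each job $j>E\Lambda$ the slot in place $j-E\Lambda$. By (b) this slot exists and its label is at most $j$, so the job fits in it. At most $E\Lambda$ jobs remain, and they take time at most $E\Lambda Q$. Order the patterns by $\lead(P)$. An assigned job $j$ is in a pattern with $\lead(P)\leq j$, and (c) bounds its completion time.
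\end{proof}

\subsection{Agreeable case}

Here job $j$ needs a slot with label at least $j$ in a pattern that is processed early enough. We obtain such slots by moving a few patterns forward for each value of $h$.

Treat repeated patterns of $\mathcal P$ as distinct, and fix an order on $\mathcal P$ for breaking ties. For $u\in\{1,\dots,n\}$ and a power of two $h\leq\Lambda$, consider the patterns with $\lead(P)\geq u$ and at least $h$ slots. Select the $2E$ of them whose slots of rank $h$ have the smallest labels, or all of them if there are fewer. Let $\mathcal A_u$ be the set of patterns selected for some $h$, and let $\mathcal A_{n+1}=\emptyset$. Then
\begin{equation}\label{few}
|\mathcal A_u|\leq2Eg .
\end{equation}
As $u$ grows, a pattern only loses competitors. So $P\in\mathcal A_u$ implies $P\in\mathcal A_{u'}$ for $u\leq u'\leq\lead(P)$. Hence there is an integer $\lambda(P)$ with $0\leq\lambda(P)\leq\lead(P)$ such that
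\begin{equation}\label{lambda}
P\in\mathcal A_u\quad\text{if and only if}\quad\lambda(P)<u\leq\lead(P).
\end{equation}
The \emph{range} of a slot of $P$ with label $k$ is the set of jobs $j$ with $\lambda(P)\leq j\leq k$.

\begin{lemma}\label{L:hall}
The slots of the patterns with $\lambda(P)\geq1$ can all be given distinct jobs from their ranges.
\end{lemma}

\begin{proof}
The ranges are intervals. By Hall's theorem it suffices to show, for $1\leq u\leq v\leq n$, that the set $T$ of slots with label at most $v$ in patterns with $\lambda(P)\geq u$ has at most $v-u+1$ elements.

Suppose $T\neq\emptyset$. Let $P^*$ be a pattern with the largest number $c$ of slots in $T$, and let $h$ be the power of two with $h\leq c<2h$. All slots of $T$ have label in $[u,v]$ and rank at most $\min\{2h,\Lambda\}$. The pattern $P^*$ has $\lead(P^*)\geq u$, and its slot of rank $h$ has label at most $v$. Yet $P^*\notin\mathcal A_u$ by (\ref{lambda}). So $2E$ other patterns were selected for $u$ and $h$, and in each of them the slots of rank at most $h$ have labels in $[u,v]$. These patterns have $\lambda(P)<u$, so none of these $2Eh$ slots is in $T$. By (a), applied with $\min\{2h,\Lambda\}$,
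\begin{equation*}
|T|+2Eh\leq(v-u+1)+2Eh. \qedhere
\end{equation*}
\end{proof}

\begin{lemma}\label{L:agr}
In the agreeable case $\mathcal P$ yields a schedule with $L_{\max}\leq L+6Eg\Lambda Q$.
\end{lemma}

\begin{proof}
Find the assignment of Lemma \ref{L:hall} by bipartite matching. Every assigned job fits in its slot. By (b) there are at least $n-E\Lambda$ slots. The patterns with $\lambda(P)=0$ form $\mathcal A_1$, so they contain at most $2Eg\Lambda$ slots. Thus at most $3Eg\Lambda$ jobs remain, and they take time at most $3Eg\Lambda Q$.

Order the patterns by $\lambda(P)$. An assigned job $j$ is in a pattern with $\lambda(P)\leq j$. Every such pattern has $\lead(P)\leq j$ or belongs to $\mathcal A_{j+1}$. By (c) and (\ref{few}),
\begin{equation*}
C_j\leq3Eg\Lambda Q+(d_j+L+E\Lambda Q)+2Eg\Lambda Q. \qedhere
\end{equation*}
\end{proof}

\begin{theorem}\label{T3}
For every fixed rational $\rho>0$, the agreeable and disagreeable cases of $1|(p,\rho p,b_j)|L_{\max}$ can be solved with error $O(Q\sqrt n\log^2n)$ in time polynomial in $Q$ and the input length.
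\end{theorem}

\begin{proof}
By Lemmas \ref{L:LP}, \ref{L:dis} and \ref{L:agr} the error is $O((n/\Lambda+g^4\Lambda)Q)$. By the choice of $\Lambda$ this is $O((g^2\sqrt n+g^4)Q)$.
\end{proof}

\section{Conclusion}

Unless P=NP, none of the three polynomial algorithms of \cite{K26} extends to any fixed ratio $\rho>1$ of the delay to the first task, not even as a pseudopolynomial algorithm. Under the same assumption, for $\rho>3$ the best additive error of a pseudopolynomial algorithm in the agreeable and disagreeable cases is $\sqrt n$ job lengths, up to a factor $n^{o(1)}$.

Three questions remain. For $1<\rho\leq3$ we have strong NP-hardness and the upper bound of Theorem \ref{T3}, but no matching lower bound. We do not know whether the error of Theorem \ref{T3} can be attained in polynomial time when the lengths are exponentially large. Nor do we know whether it can be attained for arbitrary due dates, since our assignment of jobs to slots uses the common order of lengths and due dates.

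\end{document}
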